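\documentclass{article}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[parfill]{parskip}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{corr}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{thmdef}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\pn}[1]{\|#1\|_{\mathrm{path}}}
\newcommand{\wn}[1]{\|#1\|_{\mathrm{wd}}}

\title{\textbf{Deeper Is Slower!\\
Learning Curves of Max-Margin ReLU Networks at Every Depth}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

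\begin{abstract}
Margin-based accounts of generalization work best when a gap separates the classes.
Without a gap, the norm needed to fit the data grows with the sample size.
How fast does a deep max-margin network learn then?
We answer this question for a noiseless halfspace with uniform inputs in any fixed dimension $d\ge9$.
At every depth $L$, the ReLU network that maximizes the path-normalized margin has test error $n^{-\beta_L}$ up to logarithmic factors, for an explicit $\beta_L$.
The exponent strictly \emph{decreases} with depth and tends to $1/3$, while a linear classifier has exponent $1$.
The third layer also hurts under weight decay.
The cause is that deeper networks memorize the samples near the decision boundary more cheaply.
To measure this effect, we determine the metric entropy and the fat-shattering dimension of path-norm balls, up to logarithmic factors, at every depth and in every dimension at least three.
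\end{abstract}

\section{Introduction}

A max-margin network is a network of least norm among those that classify every training sample with margin at least one.
It is a standard idealization of a trained classifier.
Minimizers of the logistic loss attain the maximum normalized margin as the regularization vanishes \citep{wei2019}, and gradient descent on homogeneous networks approaches stationary points of the max-margin problem \citep{lyu2020}.

These networks are well understood when some fixed network separates the two classes with a gap.
The norm of the solution then stays bounded as data accumulate, and norm-based bounds control the test error at any width \citep{bartlett1998,neyshabur2015,golowich2018,chizat2020}.

However, as soon as the inputs have positive density at the decision boundary, there is no gap.
Samples then fall ever closer to the boundary and the norm diverges.
For such tasks, \citet{paccolat2021a,paccolat2021b} used heuristic scaling arguments to predict the learning curves of kernel machines and of shallow networks trained with the hinge loss.
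Their arguments leave the following question open.
At what rate does a deep max-margin network learn a task without a gap, and does depth help?

We study this question on the simplest such task, a noiseless halfspace.
We find the exponent of the learning curve at every depth for the path norm, and each added layer makes it worse.
A max-margin network can classify most samples with a gently sloped linear function and memorize the samples that this function leaves too close to zero.
Depth lowers the price of memorizing, so a deeper network uses a gentler slope and makes mistakes in a wider band.

Next, we compute the price of memorizing.
In dimension $m$, two-layer networks of norm $R$ shatter about $R^{2m/(m+3)}$ points \citep{matousek1996,bach2017,siegelxu2024}.
To our knowledge, for three or more layers the exponent was only known to lie between $2m/(m+3)$ and $\min\{2,m/2\}$.
We show that it obeys a one-line recursion in the depth, which starts at the first value and converges to the second.
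Depth two serves as a baseline throughout; the substance of both results is at depth three and beyond.

\section{Slow learning of a halfspace due to memorizing the boundary}

\paragraph{Setup.}
Let $\sigma(a)=\max\{a,0\}$.
A network of depth $L\ge2$ with parameters $\theta=(W_1,\dots,W_L)$ computes
\[
f_\theta(x)=W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1\tilde x)\big),\qquad \tilde x=(x,1).
\]
The widths are finite but unrestricted.
Let $\nu$ be the vector of Euclidean norms of the rows of $W_1$, and let $|W|$ denote the entrywise absolute value.
We use the \emph{path norm} and the \emph{weight-decay norm},
\[
\pn{\theta}=|W_L|\cdots|W_2|\,\nu,\qquad\qquad \wn{\theta}=\prod_{l=1}^L\|W_l\|_F .
\]
Using $\ell_1$ row norms in $\nu$ gives the path norm of \citet{neyshabur2015} and changes only constants below.
Because layers can be rescaled, minimizing $\wn{\theta}$ is equivalent to minimizing $\sum_l\|W_l\|_F^2$.
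By Cauchy--Schwarz, $\pn\theta\le\wn\theta$.
For $L=2$ equality holds after rescaling the hidden units.

A network \emph{fits} a sample if $y_if_\theta(x_i)\ge1$ for all $i$.
A \emph{max-margin} network for a given norm minimizes that norm among fitting networks of its depth.
The test error is $\err(f)=\Pr(yf(x)\le0)$.
We write $a\lessapprox b$ if $a\le C(\log n)^Cb$ for a constant $C$ that depends only on the dimension and the depth.
We write $a\approx b$ if $a\lessapprox b$ and $b\lessapprox a$.

\subsection{Learning curves at every depth}

Let $m=d-1$. The training data are $n$ independent draws from
\begin{equation}\label{eq:task}
x=(t,z)\sim\mathrm{Unif}\big([-1,1]\times[-1,1]^m\big),\qquad y=\sign(t).
\end{equation}
This is the single-interface model of \citet{paccolat2021a}.
Our exponents come from the recursion
\begin{equation}\label{eq:rec}
p_2(m)=\frac{2m}{m+3},\qquad p_{L+1}(m)=\frac{2m}{m+4-2p_L(m)} .
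\end{equation}
The map in \eqref{eq:rec} is increasing, and $2m-p(m+4-2p)=(2-p)(m-2p)$.
So for $m\ge3$ the sequence $p_L(m)$ starts at or above $1$ and strictly increases to $\min\{2,m/2\}$.

\paragraph{Max-margin networks learn a halfspace at a rate close to $n^{-1/3}$.}
For the path norm, the upper and lower bounds match at every depth.

\begin{thm}\label{thm:main}
Fix $d\ge9$ and $L\ge2$, and let
\[
\beta_L=\frac1{1+p_L(d-1)} .
\]
With probability $1-o(1)$ over $n$ samples from \eqref{eq:task}, the following hold.
\begin{enumerate}
\item[(a)] Every max-margin network $\theta$ of depth $L$ for the path norm has
\[
\pn\theta\approx n^{\beta_L}\qquad\text{and}\qquad \err(f_\theta)\approx n^{-\beta_L}.
\]
\item[(b)] If $L=3$, every fitting network $\theta$ whose weight-decay norm is within a factor $2$ of the infimum has
\[
\wn\theta\approx n^{\beta_3}\qquad\text{and}\qquad n^{-\beta_3}\lessapprox\err(f_\theta)\lessapprox n^{-\beta_3+20/d^3}.
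\]
\end{enumerate}
\end{thm}

Appendix~\ref{app} gives the proof, and Table~\ref{tab} lists some values.
The exponent comes from a balance between two costs.
The function $Rt$ has no test error, but it fits the sample only when $R$ is of order $n$.
For smaller $R$ it misses the margin on a \emph{boundary group} of about $k=n/R$ samples.
Within this group the labels are independent of $z$, so fitting them with a function of $z$ is pure memorization in dimension $m$.
That costs norm $k^{1/p_L(m)}$.
The two costs are equal at $R=n^{\beta_L}$.

To turn this balance into an error rate, we show that a network of this norm cannot memorize with narrow spikes.
Its average magnitude on the true boundary must be of order one, up to logarithms.
Since its slope is at most $R$, its zero set is displaced by about $1/R$.

\begin{table}[t]
\centering
\begin{tabular}{lcccccc}
\toprule
 & linear & $L=2$ & $L=3$ & $L=4$ & $L=5$ & $L\to\infty$\\
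\midrule
exponent & $1$ & $11/27$ & $25/69$ & $53/153$ & $109/321$ & $1/3$\\
 & $1$ & $0.407$ & $0.362$ & $0.346$ & $0.340$ & $0.333$\\
\bottomrule
\end{tabular}
\caption{Learning-curve exponents for $d=9$. Larger is better.}\label{tab}
\end{table}

The theorem has three consequences.

\textbf{First, margin maximization wastes a polynomial number of samples.}
Any linear classifier that separates the sample has error $O(d\log n/n)$ by the VC bound.
Up to logarithms, reaching error $\epsilon$ takes $\epsilon^{-1}$ samples for a linear classifier and $\epsilon^{-1-p_L(m)}$ samples for a max-margin network.
The latter approaches $\epsilon^{-3}$ as the depth grows.

\textbf{Second, the test error is of the same order as the normalized margin.}
Both are $n^{-\beta_L}$ up to logarithms.
Choosing the depth with the larger normalized margin therefore selects the worse classifier.

\textbf{Third, every added layer hurts.}

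\begin{corr}\label{corr:depth}
Fix $d\ge9$ and $2\le L<L'$.
Let $f_L$ and $f_{L'}$ be max-margin networks of these depths for the path norm.
Then $\beta_L>\beta_{L'}$, and with probability $1-o(1)$,
\[
\err(f_{L'})\gtrapprox n^{\beta_L-\beta_{L'}}\err(f_L).
\]
For $(L,L')=(2,3)$ the same holds for the weight-decay norm.
\end{corr}

All of this rests on knowing how many points a deep network of a given norm can memorize. We turn to that next.

\section{The capacity of deep networks with bounded norm}

Let $\cB_L^m$ be the set of functions on $\R^m$ computed by depth-$L$ networks of path norm at most one.
Equivalently,
\begin{equation}\label{eq:ball}
\cB_1^m=\{z\mapsto v\cdot(z,1):|v|\le1\},\qquad
\cB_{L+1}^m=\Big\{\sum_j a_j\sigma(h_j):\ h_j\in\cB_L^m,\ \sum_j|a_j|\le1\Big\}.
\end{equation}
Let $\cN(\cB_L^m,\eta)$ be the covering number at radius $\eta$ in the supremum norm on $[-1,1]^m$.
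Points $z_i$ are \emph{$\eta$-shattered} if there are levels $b_i$ such that, for every choice of signs $y_i$, some $f$ in the class has $y_i(f(z_i)-b_i)\ge\eta$ for all $i$.
Let $\fat(\cB_L^m,\eta)$ be the largest size of an $\eta$-shattered subset of $[-1,1]^m$.

\begin{thm}\label{thm:cap}
Fix $m\ge3$ and $L\ge2$. There is a constant $C$ such that, for all small $\eta$, both $\fat(\cB_L^m,\eta)$ and $\log\cN(\cB_L^m,\eta)$ lie between
\[
\eta^{-p_L(m)}\log^{-C}(1/\eta)\qquad\text{and}\qquad \eta^{-p_L(m)}\log^{C}(1/\eta).
\]
\end{thm}

The upper bound is proved in Appendix~\ref{app:cap} and the lower bound in Appendix~\ref{app:norm}.
Two unrelated arguments lead to the same recursion. In both sketches we omit logarithms and write $p_L=p_L(m)$.

\paragraph{An extra layer multiplies functions while only adding their norms.}
Fitting $k=\Omega^m$ random signs amounts to representing a random function with frequencies up to $\Omega$.
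Split these frequencies into blocks of size $J$.
Each block contributes $\sqrt{J/k}$ times the product of a plane wave and a slowly varying envelope.
At depth $L$, the wave has norm $\Omega^2$ and the envelope has norm $J^{1/p_L}$.
One more layer forms the product for the sum of these two norms.
With $J=\Omega^{2p_L}$, the total over the $k/J$ blocks is $\Omega^{m/2+2-p_L}=k^{1/p_{L+1}}$.

\paragraph{Convexity limits what an extra layer can do.}
At any depth, a function in $\cB_L^m$ is a difference of two convex $1$-Lipschitz functions.
We show that \emph{every} set of $k$ points carries local second differences that are of average size $k^{-2/m}$ on all such functions.
Testing a neuron against these differences confines a chaining argument to the scale $k^{-2/m}$.
The entropy of the previous layer at this scale gives \eqref{eq:rec} again.

\section{Related work}

\citet{paccolat2021a} argue that the support vectors of a kernel machine form a thin layer around the decision boundary.
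They predict the exponent $(d-1+\xi)/(3d-3+\xi)$, where $\xi\in(0,2)$ measures the smoothness of the kernel.
The picture of a boundary layer is theirs, and our exponents have the same form, with $\xi=3$ at depth two and $\xi=4-2p_{L-1}(m)$ at depth $L\ge3$.
\citet{paccolat2021b} predict the faster exponent $(2d-1)/(3d-2)$ for two-layer networks trained on the hinge loss from a small initialization.
Their training stops once the data are fit, so it need not maximize the margin.
\citet{lyu2021} prove that the max-margin two-layer leaky ReLU network without biases is linear on linearly separable samples that are closed under $x\mapsto-x$.
Theorem~\ref{thm:main} concerns independent samples, which lack that symmetry.
\citet{stojanovic2024} prove a tight rate of order $n^{-1/3}$, up to logarithms, for the linear maximum $\ell_1$-margin classifier when $d\gg n$.
Our dimension is fixed, and the features used to memorize are built by the network.

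\citet{sagawa2020} and \citet{puli2023} bound the norm of linear max-margin classifiers with a candidate that fits most samples by one cheap feature and memorizes the others.
Lemma~\ref{lem:norm} uses a candidate of this form.
\citet{rakhlin2019} show that Laplace-kernel interpolants cannot fit noise harmlessly in fixed dimension, and Lemma~\ref{lem:lower} is a statement of the same kind on the decision boundary.

Dimension-free bounds for deep networks give the capacity exponent $2$ \citep{neyshabur2015,golowich2018,barron2019}, and the entropy of convex functions gives the exponent $m/2$ \citep{bronshtein1976}.
Theorem~\ref{thm:cap} improves on both at every finite depth and shows that their minimum is the correct limit.
\citet{e2020} study the function spaces generated by \eqref{eq:ball}.
At depth two, sharp approximation and entropy bounds are known \citep{matousek1996,bach2017,siegelxu2024,siegel2023}.
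The uniform-norm arguments there use the fact that neurons bend along hyperplanes, which fails in deeper layers.
\citet{parkinson2024} separate norm-bounded networks of depths two and three as the dimension grows, with a target on which depth helps.
Our separation holds in fixed dimension between any two depths, and depth hurts.

\section{Discussion}

On a halfspace without a gap, the learning curve of a max-margin network is set by how cheaply the network fits random labels on the decision boundary.
Each layer lowers that cost by a polynomial factor and raises the test error by a polynomial factor.

The results have limits.
Our constants depend on the dimension and the depth, and we have not optimized the logarithms.
The condition $d\ge9$ is used to handle unusually close pairs of samples and can probably be weakened.
For weight decay at depth three, the two exponents in Theorem~\ref{thm:main}(b) differ by up to $20/d^3$.
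The reason is that we can prove monotonicity in $t$ only for path-norm minimizers.
We do not determine the weight-decay exponent at depth four or more.

Finally, Theorem~\ref{thm:main} is about global optima.
Gradient descent may reach a stationary point with a much smaller margin.
On this task, that could be the better outcome.

\appendix

\section{Appendix: Proofs of Theorem~\ref{thm:main}, Corollary~\ref{corr:depth}, and Theorem~\ref{thm:cap}}\label{app}

Positive constants $c,C$ depend only on the dimension and the depth, and may change from line to line.
We assume $m\ge3$ and take $n$ large.
Write $p_L=p_L(m)$, set $p_1=0$, and for $L\ge2$ define
\[
s_L=m/p_L,\qquad \kappa_L=s_L-m/2 .
\]
In this notation the recursion \eqref{eq:rec} reads
\begin{equation}\label{eq:kappa}
\kappa_2=3/2,\qquad \kappa_{L+1}=2-p_L\quad(L\ge2).
\end{equation}
For $L\ge2$ we have $1\le p_L<\min\{2,m/2\}$, so $s_L>\max\{2,m/2\}$ and $0<\kappa_L\le3/2$.
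Let $\ell=\lceil\log_2n\rceil$.
In statements about the task \eqref{eq:task} we use the scales
\begin{equation}\label{eq:scales}
R=n^{\beta_L},\qquad k=n/R=R^{p_L},\qquad \delta=k^{-1/m},\qquad\text{so that}\quad R=\delta^{-s_L}=\sqrt k\,\delta^{-\kappa_L}.
\end{equation}

\subsection{Helper lemmas}

\begin{lemma}\label{lem:basic}
Each $f\in\cB_L^m$ is $1$-Lipschitz, is bounded by $\sqrt{m+1}$ on $[-1,1]^m$, and is a difference of two convex $1$-Lipschitz functions on $\R^m$.
If $f\in\cB_L^{m+1}$ and $|\tau|\le1$, then $f(\tau,\cdot)\in\sqrt2\,\cB_L^m$.
\end{lemma}

\begin{proof}
All claims hold for $L=1$ and are preserved by \eqref{eq:ball}.
For the third claim, use $\sigma(u-v)=\max\{u,v\}-v$.
A negative coefficient $a_j$ only exchanges the roles of the two convex functions.
\end{proof}

We use two standard results.

\begin{lemma}[Bernstein's maximal inequality; see \citealp{boucheron2013}, Chapter 2]\label{lem:bernstein}
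Suppose each of $X_1,\dots,X_M$ is a sum of $N$ independent centered variables that are bounded by $b$ and have variance at most $v$. Then
$\E\max_j|X_j|\le C\big(\sqrt{Nv\log(2M)}+b\log(2M)\big)$.
\end{lemma}

\begin{lemma}[\citealp{alon1997}]\label{lem:abch}
Let $\mathcal F$ be a class of $[-1,1]$-valued functions on a set of $M\ge2$ points, and let $0<\eta<1$.
In the supremum norm on that set,
$\log\cN(\mathcal F,\eta)\le C\,(1+\fat(\mathcal F,c\eta))\log^2(M/\eta)$.
\end{lemma}

Trigonometric polynomials $T(z)=\sum_{\omega\in\mathbb Z^m}\hat T(\omega)e^{\mathrm i\omega\cdot z}$ are defined on the torus $(\R/2\pi\mathbb Z)^m$.
A \emph{block of side $\Omega$} is a set $\omega_0+\{0,\dots,\Omega-1\}^m$, where $\Omega$ is a power of two.
Its \emph{sub-blocks} arise by repeatedly bisecting all sides.
For a block $S$, let $T_S$ be the part of $T$ with frequencies in $S$.
The next lemma is a form of the large sieve inequality.

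\begin{lemma}\label{lem:sieve}
Let the spectrum of $T$ lie in a block of side $\Omega$, and partition the torus into $\Omega^m$ equal cubes $Q$.
Then $\sum_Q\sup_Q|T|^2\le C\Omega^m\sum_\omega|\hat T(\omega)|^2$.
\end{lemma}

\begin{proof}
After multiplying by $e^{-\mathrm i\omega_0\cdot z}$, we may take $\omega_0=0$.
The rescaled Sobolev inequality gives
$\sup_Q|T|^2\le C\Omega^m\sum_{|\gamma|\le m}\Omega^{-2|\gamma|}\int_Q|\partial^\gamma T|^2$.
Sum over $Q$ and apply Parseval's identity.
\end{proof}

\subsection{Learning curves of max-margin networks}

The proof of Theorem~\ref{thm:main} combines four lemmas.
We prove the first here and the other three in Appendices~\ref{app:norm}--\ref{app:upper}.

\begin{lemma}\label{lem:mono}
Almost surely, max-margin networks for the path norm exist, and each of them is nondecreasing in $t$.
\end{lemma}

\begin{proof}
A large multiple of $t=\sigma(t)-\sigma(-t)$ fits the sample.
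By induction on \eqref{eq:ball}, the vectors $(f(x_i))_{i\le n}$ with $f\in\cB_L^d$ form a compact set.
So the minimum is attained.

Take a minimizer and duplicate its units until it is a tree.
This preserves the function and the path norm.
Consider a first-layer unit whose path to the output has a nonzero product of weights, and let $\varsigma$ be the sign of that product.
Since $\sigma$ is nondecreasing, $\varsigma$ times the output is nondecreasing in the pre-activation of this unit.

Let $w$ be the weight of the unit on $t$, and suppose $\varsigma w<0$.
Replacing $w$ by zero changes the pre-activation by $-wt$, which has the sign of $\varsigma t$.
So no margin decreases, while the path norm strictly decreases.
This contradicts minimality.
Hence $\varsigma w\ge0$ for every such unit, and the output is nondecreasing in $t$.
\end{proof}

\begin{lemma}\label{lem:norm}
Let $d\ge9$. With probability $1-o(1)$, some depth-$L$ network with $\pn\theta\lessapprox R$ fits the sample.
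If $L=3$, it can be chosen with $\wn\theta\lessapprox R$.
\end{lemma}

\begin{lemma}\label{lem:lower}
Fix $A\ge0$. With probability $1-o(1)$, every $f\in R\ell^A\cB_L^d$ that fits the sample has $\err(f)\gtrapprox1/R$.
The implied constant may depend on $A$.
\end{lemma}

\begin{lemma}\label{lem:upper}
Let $1\le\Lambda\le n$. With probability at least $1-2/n$, every $f\in\Lambda\cB_L^d$ that fits the sample has $\err(f)\lessapprox\Lambda^{p_L(d)}/n$, and every such $f$ that is nondecreasing in $t$ has $\err(f)\lessapprox\Lambda^{p_L(m)}/n$.
The implied constants do not depend on $\Lambda$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By Lemma~\ref{lem:norm}, every minimizer has path norm at most $R\ell^A$ for a constant $A$.
Lemma~\ref{lem:lower} gives $\err\gtrapprox1/R$.
Lemmas~\ref{lem:mono} and~\ref{lem:upper} give $\err\lessapprox R^{p_L}/n=1/R$.

If the minimal norm were at most $R\ell^{-A'}$, Lemma~\ref{lem:upper} would give $\err\le C\ell^{C-A'p_L}/R$.
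For a large constant $A'$ this contradicts the lower bound. So the minimal norm is $\approx R$.

(b) The infimum of $\wn\theta$ is $\lessapprox R$ by Lemma~\ref{lem:norm}.
It is $\gtrapprox R$ by (a) and $\pn\theta\le\wn\theta$.
The networks in question therefore lie in $R\ell^A\cB_3^d$ for a constant $A$, and Lemmas~\ref{lem:lower} and~\ref{lem:upper} give
\[
1/R\lessapprox\err\lessapprox R^{p_3(d)}/n=R^{-1+p_3(d)-p_3(m)}.
\]
Since $p_3(m)=2-24/(m^2+3m+12)$,
\[
p_3(d)-p_3(m)=\frac{48(m+2)}{(m^2+3m+12)(m^2+5m+16)}\le\frac{48}{d^3}.
\]
Finally, $48\beta_3\le48\cdot25/69<20$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corr:depth}]
The sequence $p_L$ is strictly increasing, so $\beta_L>\beta_{L'}$.
Apply Theorem~\ref{thm:main} at both depths.
For weight decay, note that at depth two every minimizer of $\wn\theta$ also minimizes $\pn\theta$.
\end{proof}

\subsection{Upper bounding the capacity of deep networks}\label{app:cap}

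For a signed measure $\alpha$, write $\alpha(u)=\int u\,d\alpha$.

\begin{thmdef}
A random signed measure $\alpha$ on $[-1,1]^m$ is a \emph{$\rho$-stencil} if it satisfies two conditions.
\begin{enumerate}
\item[(i)] It always has total mass zero, total variation at most $2$, and support of diameter at most $\rho$.
\item[(ii)] For every convex $1$-Lipschitz $u:\R^m\to\R$, we have $\E|\alpha(u)|\le\rho^2$.
\end{enumerate}
\end{thmdef}

The next lemma finds stencils on an arbitrary point set.
Its pigeonhole step adapts the way \citet{dudley1974} approximates convex bodies.
Its minimax step plays the role of reweighting in the construction of matchings with few crossings \citep{chazelle1989}.

\begin{lemma}\label{lem:stencil}
Let $Z\subset[-1,1]^m$ have $k\ge C$ points.
There is a $Ck^{-1/m}$-stencil that has total variation exactly $1$, is supported on at most $m+2$ points of $Z$, and has each given point in its support with probability at most $C/k$.
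\end{lemma}

\begin{proof}
Let $M=\lfloor k/(2m+4)\rfloor$.
Partition $[-2,2]^m$ into at most $M$ cubes of diameter at most $\rho=Ck^{-1/m}$.
Call $(\alpha_1,\dots,\alpha_M)$ \emph{admissible} if the $\alpha_j$ are signed measures on $Z$ with disjoint supports, and each has mass zero, total variation $1$, and a support of at most $m+2$ points and diameter at most $\rho$.

\emph{A response to any distribution over convex functions.}
Let $u$ be a random convex $1$-Lipschitz function that takes finitely many values.
Choose subgradients $\partial u(z)$, and set $v(z)=\E\,\partial u(z)$ and $\Psi(z)=z+v(z)\in[-2,2]^m$.
Among any $k/2$ or more points of $Z$, some $m+2$ are mapped by $\Psi$ into one cube.
So we can greedily pick $M$ disjoint groups of this kind.

Convexity gives $(v(z)-v(z'))\cdot(z-z')\ge0$.
For $z,z'$ in one group, expanding $|\Psi(z)-\Psi(z')|^2\le\rho^2$ therefore gives
\[
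|z-z'|\le\rho,\qquad (v(z)-v(z'))\cdot(z-z')\le\rho^2 .
\]
The $m+2$ points of a group are affinely dependent.
They thus carry a measure $\alpha$ of total variation $1$ that annihilates all affine functions.
Fix $z'$ in the group. By convexity,
\[
0\le u(z)-u(z')-\partial u(z')\cdot(z-z')\le(\partial u(z)-\partial u(z'))\cdot(z-z').
\]
The middle expression differs from $u(z)$ by an affine function of $z$. Hence
\[
\E_u|\alpha(u)|\le\sum_z|\alpha(\{z\})|\,(v(z)-v(z'))\cdot(z-z')\le\rho^2 .
\]

\emph{Minimax.}
Consider the game in which one player picks an admissible tuple, the other picks the restriction to $Z$ of a convex $1$-Lipschitz $u$ with $u(0)=0$, and the payoff is $M^{-1}\sum_j|\alpha_j(u)|$.
Both strategy sets are compact and the payoff is continuous.
Finitely supported mixed strategies are dense, so the first step shows that the value is at most $\rho^2$.
By the minimax theorem, some distribution over admissible tuples has expected payoff at most $\rho^2$ against every $u$.
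Draw a tuple from it, and let $\alpha$ be a uniformly chosen member.
The supports in a tuple are disjoint, so each point is used with probability at most $1/M$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $L\ge2$ and $p=p_{L-1}$, and suppose that $\log\cN(\cB_{L-1}^m,\eta)\le C\eta^{-p}\log^C(2+1/\eta)$ for all $\eta>0$.
Let $\alpha_1,\dots,\alpha_N$ be independent copies of a $\rho$-stencil, and let $\varepsilon_i$ be uniform signs, independent of each other and of the stencils.
If $\rho\le1/2$ and $N\ge\rho^{-\max\{1,2p\}}$, then
\[
\E\sup_{f\in\cB_L^m}\Big|\sum_{i=1}^N\varepsilon_i\alpha_i(f)\Big|\le C\sqrt N\,\rho^{\kappa_L}\log^CN .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:ball}, it suffices to take the supremum over $\mathcal U=\{\sigma(h):h\in\cB_{L-1}^m\}$.
This class obeys the assumed covering bound.
Let $\eta_j=2^{-j}\sqrt{m+1}$, and choose minimal $\eta_j$-nets inside $\mathcal U$, starting from $\{0\}$ at $j=0$.
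Stop at the first $J$ with $\eta_J\le\eta_*$, where $\eta_*=N^{-2}$ if $L=2$ and $\eta_*=N^{-1/p}$ if $L\ge3$.
Then $J\le C\log N$.

Write each $u\in\mathcal U$ as a sum of links between its nearest points in consecutive nets, plus a remainder of supremum norm at most $\eta_*$.
The remainder contributes at most $2N\eta_*$.
The logarithm of the number of links at level $j$ is at most $C\eta_j^{-p}\log^CN$.

A link $w$ at level $j$ is $2$-Lipschitz and has $\|w\|_\infty\le3\eta_j$.
So $|\alpha(w)|\le Cb_j$, where $b_j=\min\{\eta_j,\rho\}$.
By Lemma~\ref{lem:basic}, $w$ is a signed sum of four convex $1$-Lipschitz functions, so $\E|\alpha(w)|\le4\rho^2$.
Together these give
\[
\E\,\alpha(w)^2\le Cb_j\min\{\eta_j,\rho^2\}.
\]
By Lemma~\ref{lem:bernstein}, level $j$ contributes at most $C\log^CN$ times
\begin{equation}\label{eq:level}
\sqrt{Nb_j\min\{\eta_j,\rho^2\}\,\eta_j^{-p}}+b_j\eta_j^{-p}.
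\end{equation}

\emph{Case $L=2$.}
Here $p=0$, and \eqref{eq:level} is at most $\sqrt{N\rho^3}+\rho$.
Since $N\rho\ge1$, we have $N\eta_*\le\rho\le\sqrt{N\rho^3}$.
This proves the claim, as $\kappa_2=3/2$.

\emph{Case $L\ge3$.}
Here $1\le p<2$, so $\eta^{1-p}\min\{\eta,\rho^2\}$ is largest at $\eta=\rho^2$.
The first term of \eqref{eq:level} is therefore at most $\sqrt N\rho^{2-p}$.
The second term and the remainder are at most $CN^{1-1/p}=C\sqrt N\,\eta_*^{1-p/2}$.
The hypothesis on $N$ gives $\eta_*\le\rho^2$, so they are also at most $C\sqrt N\rho^{2-p}$.
This proves the claim by \eqref{eq:kappa}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:cap}]
We pass from a Rademacher bound to shattering and then to covering, as in \citet{srebro2010}, and we induct on $L$.
The covering hypothesis of Lemma~\ref{lem:chain} holds for $L=2$ because $\cB_1^m$ is bounded and finite-dimensional.
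For larger $L$ it is the induction hypothesis.

Let $Z$ be an $\eta$-shattered set of large size $k$.
If $f_+$ and $f_-$ realize the patterns $y$ and $-y$, then $f=(f_+-f_-)/2$ lies in $\cB_L^m$ and has $y_zf(z)\ge\eta$ on $Z$.
So every signed measure $\mu$ on $Z$ satisfies
\[
\eta\|\mu\|_{\mathrm{TV}}\le\sup_{f\in\cB_L^m}\mu(f).
\]
Take $\mu=\sum_{i\le N}\varepsilon_i\alpha_i$, where $N=\lfloor ck\rfloor$ and the $\alpha_i$ are independent stencils from Lemma~\ref{lem:stencil}.
For small $c$, each support is disjoint from all the others with probability at least $1/2$.
Hence $\E\|\mu\|_{\mathrm{TV}}\ge N/2$.

Lemma~\ref{lem:chain} applies with $\rho=Ck^{-1/m}$ because $\max\{1,2p_{L-1}\}<m$. It gives
\[
\eta\le Ck^{-1/2-\kappa_L/m}\log^Ck=Ck^{-1/p_L}\log^Ck .
\]
This is the bound on $\fat(\cB_L^m,\eta)$.
Now apply Lemma~\ref{lem:abch}, after rescaling, on a grid of mesh $c\eta$.
The functions are $1$-Lipschitz, so a cover on the grid yields a cover on the cube with a comparable radius.
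This bounds $\log\cN(\cB_L^m,\eta)$ and completes the induction.
\end{proof}

In particular, the covering hypothesis of Lemma~\ref{lem:chain} always holds.

\subsection{Upper bounding the norm of networks that memorize}\label{app:norm}

To treat both norms at once, we fix one distribution $\pi$ for the first-layer weights $v=(w,b)$.
With probability $1/2$, the direction $w$ is uniform on the unit sphere of the $z$-coordinates.
Otherwise it is a uniformly chosen standard basis vector of $\R^d$.
The bias $b$ is independent and uniform on $[-2\sqrt d,2\sqrt d]$.
On $[-1,1]^d$, let
\[
\cG_2=\Big\{x\mapsto\int\psi(v)\sigma(v\cdot\tilde x)\,d\pi(v):\ \|\psi\|_{L^2(\pi)}\le1\Big\}.
\]
Let $\cG_{L+1}$ be the uniformly closed, absolutely convex hull of $\{\sigma(h):h\in\cG_L\}$.
Write $\|f\|_{(L)}=\inf\{\lambda>0:f\in\lambda\cG_L\}$.
For a complex function, add the norms of its real and imaginary parts.

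The second bound in part (a) below is the known embedding of a Sobolev space into two-layer networks \citep{bach2017,mao2024}.

\begin{lemma}\label{lem:rules}
Let $L\ge2$.
\begin{enumerate}
\item[(a)] A function of one coordinate has $\|\varphi(x_j)\|_{(2)}\le C\|\varphi\|_{C^2([-2\sqrt d,2\sqrt d])}$.
A trigonometric polynomial in $z$ with spectrum in $[-\Omega,\Omega]^m$, where $\Omega\ge1$, has
$\|T\|_{(2)}\le C\Omega^{(m+3)/2}(\sum_\omega|\hat T(\omega)|^2)^{1/2}$.
\item[(b)] We have $\|h\|_{(L+1)}\le2\|h\|_{(L)}$.
If $u_1,\dots,u_{m+1}$ are bounded by $1$, then
$\|\prod_ju_j\|_{(L+1)}\le C(1+\sum_j\|u_j\|_{(L)})$.
\item[(c)] A real function with $\|f\|_{(L)}<\Lambda$ is a uniform limit on $[-1,1]^d$ of depth-$L$ networks with $\pn\theta\le C\Lambda$.
If $L=3$, these can be chosen with $\wn\theta\le C\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\chi$ be a smooth cutoff that equals $1$ on $[-\sqrt d,\sqrt d]$ and is supported in $(-2\sqrt d,2\sqrt d)$.
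For $|a|\le\sqrt d$,
\begin{equation}\label{eq:ridge}
\varphi(a)=\int(\chi\varphi)''(b)\,\sigma(a-b)\,db .
\end{equation}
This gives the first bound.

For the second, multiply $T$ by a fixed smooth, compactly supported function that equals $1$ on $[-1,1]^m$.
The product $F$ has $\|F\|_{H^{(m+3)/2}(\R^m)}\le C\Omega^{(m+3)/2}(\sum|\hat T|^2)^{1/2}$.
Fourier inversion in polar coordinates gives
\[
F(z)=\int_{S^{m-1}}\varphi_w(w\cdot z)\,dw,\qquad
\varphi_w(a)=c\int_\R\hat F(\lambda w)|\lambda|^{m-1}e^{\mathrm i\lambda a}\,d\lambda .
\]
By Plancherel's identity,
\[
\int_{S^{m-1}}\|\varphi_w\|_{H^2(\R)}^2\,dw\le C\int|\hat F(\omega)|^2|\omega|^{m-1}(1+|\omega|^2)^2\,d\omega\le C\|F\|_{H^{(m+3)/2}}^2 .
\]
Applying \eqref{eq:ridge} to each $\varphi_w$ gives a density $\psi$ with the required $L^2(\pi)$ norm.

(b) The first claim follows from $h=\sigma(h)-\sigma(-h)$.
For the second, expand into real and imaginary parts, so that the $u_j$ may be taken real.
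With $q=m+1$ and $|a|\le q$,
\begin{gather*}
\prod_ju_j=\frac1{2^qq!}\sum_{\epsilon\in\{\pm1\}^q}\Big(\prod_j\epsilon_j\Big)\Big(\sum_j\epsilon_ju_j\Big)^q,\\
a^q=q(q-1)\int_0^q\big[\sigma(a-b)+(-1)^q\sigma(-a-b)\big]b^{q-2}\,db .
\end{gather*}
So the product is a mixture, with total weight at most $C$, of functions $\sigma(\pm\sum_j\epsilon_ju_j-b)$.
The constants $b$ have $\|b\|_{(L)}\le C$ by (a) and the first claim. The bound follows.

(c) Partition the support of $\pi$ into finitely many small cells with masses $\pi_j>0$ and representatives $v_j$.
Given $h\in\cG_2$ with density $\psi$, let $\psi_j$ be the mean of $\psi$ on cell $j$.
Then $\sum_j\pi_j\psi_j^2\le1$, and $\sum_j\pi_j\psi_j\sigma(v_j\cdot\tilde x)$ tends to $h$ uniformly as the cells shrink.
These networks have path norm at most $C$.
Induction on $L$ gives the path-norm claim.

For $L=3$, approximate $f$ by a finite sum $\sum_la_l\sigma(h_l)$ with $h_l\in\cG_2$ and $\sum_l|a_l|\le\Lambda$.
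Use the same cells for all the $h_l$, with means $\psi_{lj}$.
Let $W_1$ have rows $\sqrt{\pi_j}\,v_j$, and set
\[
(W_2)_{lj}=\sqrt{|a_l|\pi_j}\,\psi_{lj},\qquad (W_3)_l=\sign(a_l)\sqrt{|a_l|}.
\]
The three Frobenius norms are at most $C$, $\sqrt\Lambda$ and $\sqrt\Lambda$.
\end{proof}

The next lemma is where depth lowers the norm.

\begin{lemma}\label{lem:flat}
Let $L\ge2$, and let the spectrum of $T$ lie in a block of side $\Omega$ inside $[-\Omega,\Omega]^m$.
Suppose that $\|T_S\|_\infty\le a\sqrt{|S|}$ for every sub-block $S$ with $|S|\le\Omega^{2p_{L-1}}$.
Then $\|T\|_{(L)}\le Ca\,\Omega^{m+\kappa_L}$.
\end{lemma}

\begin{proof}
For $L=2$ the hypothesis says that $|\hat T(\omega)|\le a$, and Lemma~\ref{lem:rules}(a) applies.

Assume the claim at depth $L$, and let $T$ satisfy the hypothesis for depth $L+1$.
Let $\Omega'$ be the largest power of two that is at most $\Omega^{2/s_L}$.
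Then $\Omega'\le\Omega$, and $J=(\Omega')^m$ satisfies $c\Omega^{2p_L}\le J\le\Omega^{2p_L}$.
Split the block into its $\Omega^m/J$ sub-blocks $S$ of side $\Omega'$, with corners $\omega_S$, and write
\[
T(z)=a\sqrt J\,\sum_S h_S(z)\prod_{j=1}^me^{\mathrm i\omega_{S,j}z_j},\qquad
h_S(z)=\frac{e^{-\mathrm i\omega_S\cdot z}\,T_S(z)}{a\sqrt J}.
\]
By hypothesis, $|h_S|\le1$.
The spectrum of $h_S$ lies in $\{0,\dots,\Omega'-1\}^m$, and $\|(h_S)_{S'}\|_\infty\le J^{-1/2}\sqrt{|S'|}$ for each of its sub-blocks $S'$.
So the induction hypothesis gives
\[
\|h_S\|_{(L)}\le CJ^{-1/2}(\Omega')^{m+\kappa_L}=C(\Omega')^{s_L}\le C\Omega^2 .
\]
By Lemma~\ref{lem:rules}(a,b), each factor $e^{\mathrm i\omega_{S,j}z_j}$ also has $\|\cdot\|_{(L)}\le C\Omega^2$.
The product bound in Lemma~\ref{lem:rules}(b) now yields
\[
\|T\|_{(L+1)}\le a\sqrt J\cdot\frac{\Omega^m}J\cdot C\Omega^2\le Ca\,\Omega^{m+2-p_L}=Ca\,\Omega^{m+\kappa_{L+1}}.\qedhere
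\]
\end{proof}

We apply this to sums of bumps with random signs.
For $1/n\le r\le1$, let $q=\lceil\pi/r\rceil$, where $\pi$ is now the number, and define
\[
K^r(z)=\prod_{j=1}^mD(z_j)^{2\ell},\qquad D(a)=\frac1{2q+1}\sum_{|h|\le q}e^{\mathrm iha}.
\]
For $|a|\le\pi$ we have $|D(a)|\le\min\{1,\pi/((2q+1)|a|)\}$. Hence
\begin{equation}\label{eq:bump}
0\le K^r\le1,\qquad K^r(0)=1,\qquad K^r(z)\le n^{-2}\quad\text{if } r\le|z|_\infty\le2 .
\end{equation}
The Fourier coefficients of $D^{2\ell}$ are a convolution of uniform probability vectors, so those of $K^r$ lie in $[0,r^m]$.
The spectrum of $K^r$ lies in a block $\{-\Omega/2,\dots,\Omega/2-1\}^m$ with $\Omega\le C\ell/r$.

\begin{lemma}\label{lem:bumps}
Fix points $z_i\in[-1,1]^m$ such that every axis-parallel cube $Q$ contains at most $A(1+N\vol Q)$ of them.
Let the $y_i$ be independent uniform signs, and let $G=\sum_iy_iK^r(\cdot-z_i)$.
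With probability at least $1-1/n$,
\[
\|G\|_{(L)}\lessapprox\sqrt A\,\big(\sqrt N\,r^{-\kappa_L}+r^{-2}\big).
\]
\end{lemma}

\begin{proof}
Fix a sub-block $S$ and a point $z$.
Apply Lemma~\ref{lem:sieve} to $K_S^r$.
Each of its $|S|$ cubes contains at most $CA(1+N/|S|)$ of the points $z-z_i$, so
\[
\sum_i|K_S^r(z-z_i)|^2\le CA\Big(1+\frac N{|S|}\Big)\cdot|S|\cdot|S|r^{2m}=CA(N+|S|)\,|S|\,r^{2m}.
\]
Since $\|\nabla G_S\|_\infty\le C\Omega\|G_S\|_\infty$, the maximum of $|G_S|$ on a grid of mesh $c/\Omega$ is at least $\|G_S\|_\infty/2$.
There are $n^{O(1)}$ sub-blocks and grid points.
By Hoeffding's inequality and a union bound, with probability at least $1-1/n$,
\[
\|G_S\|_\infty\le Cr^m\sqrt{\ell A(N+|S|)\,|S|}\qquad\text{for all }S .
\]
So Lemma~\ref{lem:flat} applies with $a=Cr^m\sqrt{\ell A}\,(\sqrt N+\Omega^{p_{L-1}})$.
The claim follows from $\Omega\le C\ell/r$ and $p_{L-1}+\kappa_L\le2$.
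\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:cap}]
Take a cubic grid of $n$ points in $[0,1]^m$ with spacing $r=n^{-1/m}$.
Lemma~\ref{lem:bumps} applies with $N=n$ and $A=C$.
Since $s_L>2$, it gives $\|G\|_{(L)}\lessapprox n^{1/p_L}$ for more than half of the sign patterns.
By \eqref{eq:bump}, $y_iG(z_i)\ge1-1/n$.

Apply Lemma~\ref{lem:rules}(c), restrict to $t=0$, and rescale.
Each of these patterns is then realized by some $f\in\cB_L^m$ with $y_if(z_i)\ge\eta$ for all $i$, where $\eta\approx n^{-1/p_L}$.
These functions are $2\eta$-separated and number more than $2^{n-1}$.
This bounds $\log\cN(\cB_L^m,\eta/2)$ from below.
By the Sauer--Shelah lemma, the patterns shatter at least $n/2$ points, so $\fat(\cB_L^m,\eta)\ge n/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Let $I=\{i:|t_i|\le2/R\}$ be the boundary group.
With probability $1-o(1)$ we have $|I|\le4k$, and we condition on such an $I$.
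For $i\in I$, the points $z_i$ and the labels $y_i$ are all independent and uniform.

\emph{The candidate.}
Let $r_i$ be the largest number in $\{\delta,\delta/2,\delta/4,\dots\}$ such that $|z_i-z_j|_\infty\ge2r_i$ for all other $j\in I$. Set
\[
f(t,z)=Rt+G(z),\qquad G=\sum_{i\in I}y_iK^{r_i}(\cdot-z_i).
\]
The open $\ell_\infty$-balls of radius $r_i$ around the $z_i$ are disjoint.
So \eqref{eq:bump} gives $|G|\le1+1/n$ on $[-1,1]^m$, and $y_iG(z_i)\ge1-1/n$ for $i\in I$.
Outside $I$ we have $y_iRt_i>2$.
Every sample therefore has margin at least $1-1/n$.
By Lemma~\ref{lem:rules}, applied to $2f$, it remains to show that $\|G\|_{(L)}\lessapprox R$.

\emph{No radius is too small.}
The probability that two of the points $z_i$ are within distance $R^{-1/2}$ is at most
$Ck^2R^{-m/2}=C\delta^{m(s_L-4)/2}$.
This tends to zero because $s_L>m/2\ge4$.
So we may assume that all $r_i\ge R^{-1/2}/4$.
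In particular, at most $C\ell$ different radii occur.

\emph{Points with a given radius are spread out.}
We claim that, with probability $1-o(1)$, for every such radius $r$ and every axis-parallel cube $Q$,
\begin{equation}\label{eq:count}
\#\{i\in I:r_i=r,\ z_i\in Q\}\le C\ell^2(1+k^2r^m\vol Q).
\end{equation}
Use the $2^m$ grids of mesh $8r$ with shifts in $\{0,4r\}^m$.
In each grid, the cells that meet $Q\cap[-1,1]^m$ form a box of at most $C(1+r^{-m}\vol Q)$ cells.
There are only $n^{O(1)}$ such boxes, so we can take union bounds over them.
For $r=\delta$ we have $kr^m=1$, and \eqref{eq:count} follows from the Chernoff bound for the number of points in a box.

For $r<\delta$, a point with $r_i=r$ has a neighbor at distance less than $4r$.
The two share a cell in one of the grids.
A given cell holds two or more points with probability at most $Ck^2r^{2m}$.
Within one grid these events are negatively associated, so Chernoff bounds apply to their count \citep{dubhashi1998}.
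Thus every box of $B$ cells has at most $C(\ell+k^2r^{2m}B)$ cells with two or more points.
Since $kr^m\le1$, every cell also holds at most $C\ell$ points.
Multiplying the two bounds gives \eqref{eq:count}.

\emph{The norm.}
The radii depend only on the positions.
So we may condition on the positions and apply Lemma~\ref{lem:bumps} to each radius, with $N=k^2r^m$ and $A=C\ell^2$.
As $\kappa_L\le m/2$ and $R^{-1/2}/4\le r\le\delta$, the bumps of radius $r$ have total norm
\[
\lessapprox kr^{m/2-\kappa_L}+r^{-2}\le\sqrt k\,\delta^{-\kappa_L}+16R=17R .
\]
Summing over the radii completes the proof.
\end{proof}

\subsection{Lower bounding the error of networks with small norm}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $\Lambda=R\ell^A$ and
\[
I=\{i:|t_i|\le1/(2\Lambda),\ z_i\in[-\tfrac12,\tfrac12]^m\},\qquad N=|I|.
\]
With probability $1-o(1)$ we have $ck\ell^{-A}\le N\le Ck\ell^{-A}$, and we condition on such an $I$.
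For $i\in I$, the $z_i$ and $y_i$ are independent and uniform.

Let $f\in\Lambda\cB_L^d$ fit the sample, and let $g=f(0,\cdot)\in\sqrt2\Lambda\cB_L^m$.
Since $f$ is $\Lambda$-Lipschitz,
\begin{equation}\label{eq:trace}
y_ig(z_i)\ge1/2\qquad\text{for all }i\in I .
\end{equation}

\emph{Local averages give stencils.}
Let $\rho=\delta\ell^{-B}$ for a constant $B$ chosen below.
Write $\bar u(z)$ for the average of $u$ over the ball of radius $\rho$ around $z$, and set $\alpha_i(u)=u(z_i)-\bar u(z_i)$.
If $u$ is convex and $1$-Lipschitz, then $\bar u\ge u$ by Jensen's inequality.
Fix a smooth, compactly supported $\chi\ge0$ that equals $1$ on $[-\frac12,\frac12]^m$.
Averaging is self-adjoint and $|\bar\chi-\chi|\le C\rho^2$, so
\[
\E|\alpha_i(u)|\le\int\chi\,(\bar u-u)=\int(\bar\chi-\chi)\,(u-u(0))\le C\rho^2 .
\]
Thus the $\alpha_i$ are independent $C\rho$-stencils.

\emph{The network cannot use narrow spikes.}
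Lemma~\ref{lem:chain} applies because $N\approx\rho^{-m}$ and $\max\{1,2p_{L-1}\}<m$.
Together with \eqref{eq:scales}, it gives
\[
\E\sup_{h\in\sqrt2\Lambda\cB_L^m}\Big|\sum_{i\in I}y_i\alpha_i(h)\Big|
\le C\ell^C\Lambda\sqrt N\rho^{\kappa_L}\le CN\ell^{\,C+3A/2-B\kappa_L}.
\]
Choose $B$ so that the right side is $o(N)$.
By Markov's inequality, the supremum is at most $N/4$ with probability $1-o(1)$.
On this event, \eqref{eq:trace} gives $\sum_{i\in I}y_i\bar g(z_i)\ge N/4$ for every $f$ under consideration.

Since $N\rho^m\le C$, a Chernoff bound on a grid of mesh $\rho$ shows that, with probability $1-o(1)$, every ball of radius $\rho$ holds at most $C\ell$ of the $z_i$. Hence
\[
\frac N4\le\sum_{i\in I}|\bar g(z_i)|\le C\ell\rho^{-m}\int_{[-1,1]^m}|g|,
\qquad\text{so}\qquad \int_{[-1,1]^m}|g|\ge\frac{cN\rho^m}{\ell}\gtrapprox1 .
\]

\emph{From the boundary to the error.}
For $|t|<|g(z)|/\Lambda$, the value $f(t,z)$ has the sign of $g(z)$.
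This sign is wrong on one side of $t=0$.
Since $|g|\le C\Lambda$,
\[
\err(f)\ge2^{-d}\int_{[-1,1]^m}\min\{1,|g|/\Lambda\}\ge\frac c\Lambda\int_{[-1,1]^m}|g|\gtrapprox\frac1R.\qedhere
\]
\end{proof}

\subsection{Upper bounding the error of networks with small norm}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
A fixed set of probability $P$ contains no sample with probability at most $e^{-nP}$.
So for a fixed family of $M$ sets, with probability at least $1-1/n$, each member that contains no sample has probability at most $\log(nM)/n$.
We use this twice.

\emph{General networks.}
By Theorem~\ref{thm:cap}, the class $\Lambda\cB_L^d$ has a $1/4$-cover whose size has logarithm $\lessapprox\Lambda^{p_L(d)}$.
To each $g$ in the cover, associate the set $\{x:\sign(t)g(x)\le1/4\}$.
If $f$ fits the sample and is within $1/4$ of $g$, this set contains every error of $f$ and no sample.
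Hence $\err(f)\lessapprox\Lambda^{p_L(d)}/n$.

\emph{Monotone networks.}
Take a $1/4$-cover of $\sqrt2\Lambda\cB_L^m$ whose size has logarithm $\lessapprox\Lambda^{p_L(m)}$.
For $g$ in this cover, let $E_g=\{z:g(z)\le1/4\}$.
Use the family of all sets $(0,\tau]\times E_g$ and $[-\tau,0)\times E_{-g}$ with $\tau\in\{2^{-1},\dots,2^{-\ell}\}$.

Let $f$ fit the sample and be nondecreasing in $t$, and fix $\tau$.
By Lemma~\ref{lem:basic}, some $g$ in the cover is within $1/4$ of $f(\tau,\cdot)$.
By monotonicity, $f\le1/2$ on $(0,\tau]\times E_g$, so this set contains no sample.
Monotonicity also shows that every error of $f$ with $\tau<t\le2\tau$ lies in $(\tau,2\tau]\times E_g$.
These two sets have the same probability, which is therefore $\lessapprox\Lambda^{p_L(m)}/n$.

Sum over the $\ell$ values of $\tau$, and argue in the same way for $t<0$.
The remaining region $|t|\le2^{-\ell}$ has probability at most $1/n$.
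\end{proof}

\end{document}
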